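# Alternating link inequalities for multilinear 0-1 optimization problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

Crama and Rodríguez-Heck showed that the standard linearization inequalities and the 2-links describe the convex hull associated with a multilinear 0-1 polynomial that has two nonlinear monomials. We extend their theorem to any number of monomials, of any degrees, provided that the monomials can be ordered so that each variable occurs in consecutive ones. The description uses no additional variables. It consists of bounds and of *alternating links*, which have coefficients $0,\pm1$ and can be separated by minimum cuts. We also describe the convex hull for three arbitrary nonlinear monomials. Finally, a gluing rule turns these results into recursively generated descriptions, in the original variables, for a class that strictly contains the kite-free $\beta$-acyclic hypergraphs.

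**Keywords:** multilinear binary optimization, standard linearization, multilinear polytope, consecutive ones property

## 1 Introduction

Let $\mathcal S$ be a family of subsets of $[n]=\{1,\dots,n\}$, each of size at least two. We call its members *monomials* and consider the optimization over $\{0,1\}^n$ of

$$f(x)=\sum_{S\in\mathcal S}a_S\prod_{i\in S}x_i+\sum_{i\in[n]}a_ix_i .$$

With one variable $y_S$ per product, this becomes a linear program over

$$P^*_{SL}=\operatorname{conv}\Big\{(x,y)\in\{0,1\}^{n+|\mathcal S|} : y_S=\prod_{i\in S}x_i \ \ \forall S\in\mathcal S\Big\},$$

also known as the multilinear polytope of the hypergraph $\mathcal S$. This polytope is full-dimensional, because distinct products are linearly independent functions. Write $\bar x_i=1-x_i$, $\bar y_S=1-y_S$ and $\bar x(C)=\sum_{i\in C}\bar x_i$. The *standard linearization* consists of the bounds $0\le x,y\le1$ and the inequalities

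$$\bar x_i\le\bar y_S\quad(i\in S),\qquad \bar y_S\le\bar x(S). \tag{1}$$

Crama and Rodríguez-Heck [5] introduced the *2-links*

$$\bar y_T-\bar y_S\le\bar x(T\setminus S). \tag{2}$$

Their main theorem says that the bounds, (1) and (2) describe $P^*_{SL}$ when $|\mathcal S|=2$. The same holds for nested monomials [13], but not for three monomials in general. The article [5] ends by asking for links between three or more monomials.

Later work has been organized around hypergraph acyclicity. The standard linearization is exact precisely for Berge-acyclic families [4, 7]. Del Pia and Khajavirad proved that flower inequalities complete it precisely for $\gamma$-acyclic families [7], and that running intersection inequalities complete it for the larger class of kite-free $\beta$-acyclic families [8]. Cycle hypergraphs were settled by Del Pia and Di Gregorio [6]. For general $\beta$-acyclic and $\alpha$-acyclic families, the known formulations use additional variables [9, 10]. Most recently, Dettori and Di Gregorio [11] introduced spanning-tree inequalities as cutting planes.

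We give three complete descriptions of $P^*_{SL}$ in the original variables.

- Theorem 1, our main result, covers every family that can be ordered so that each variable occurs in consecutive monomials. It contains the two-monomial theorem and the nested case. Such families may contain kites, and they may have exponentially many facets that are not flower, running intersection or spanning-tree inequalities.
- Theorem 2 covers every family of three monomials.
- Theorem 3 covers all subfamilies of *amalgams*, which are obtained by gluing families of these two kinds in a prescribed way. This class strictly contains the class of [8].

The families of Theorem 1 are $\beta$-acyclic, so a compact extended formulation for them is known [9]. The contribution here is the explicit system in the original space.

Section 2 defines the alternating links. Sections 3, 4 and 5 prove the three theorems, and Section 6 lists open questions.

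## 2 Definition and validity of alternating links

A variable that occurs in no monomial only contributes a factor $[0,1]$ to $P^*_{SL}$. We disregard such variables in Sections 2–4.

**Definition 1.** A sequence $(S_1,\dots,S_m)$ of monomials is *consecutive* if, for every variable $i$ occurring in it, the set $I_i=\{t: i\in S_t\}$ is an interval of integers. We write $I_i=(l_i,r_i]=\{l_i+1,\dots,r_i\}$.

Fix such a sequence. Put $\bar y_t=\bar y_{S_t}$ and $\bar y_0=\bar y_{m+1}=0$. We view $0,\dots,m$ as *gaps*, with gap $t$ lying between positions $t$ and $t+1$.

A *run* is a nonempty set $R$ of variables such that $\bigcup_{i\in R}I_i$ is an interval $(s,e]$. This interval is the *span* of $R$, and $R$ *starts* at gap $s$ and *ends* at gap $e$. A *staircase* is a sequence of one or more variables in which each term $i$ and its successor $j$ satisfy

$$l_i<l_j\le r_i<r_j. \tag{3}$$

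Every staircase is a run. Conversely, every run contains a staircase with the same span: take a minimal subset with that span and sort it by left endpoints.

We add a dummy index $0$, with $\bar x_0=0$, $l_0=-1$ and $r_0=m+1$. If $v$ is a variable or the dummy, let $G_v$ be the set of gaps $t$ with $l_v<t<r_v$. A variable $i$ is *inner to* $v$ if $l_i,r_i\in G_v$. In particular, every variable is inner to the dummy.

**Definition 2.** Let $v$ be a variable or the dummy, and let $U\subseteq G_v$. Let $C$ be a set of variables inner to $v$ that meets every staircase starting in $U$ and ending in $G_v\setminus U$. The *alternating link* associated with $(v,U,C)$ is

$$\bar x_v+\sum_{t\in U}(\bar y_{t+1}-\bar y_t)-\bar y_{r_v}\ \le\ \bar x(C). \tag{4}$$

After cancellation, all coefficients in (4) are $0$ or $\pm1$, and the nonzero coefficients of $\bar y_1,\dots,\bar y_m$ alternate in sign.

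We will use the following identity twice. Give a run with span $(s,e]$ the weight

$$w(R)=\mathbf 1[s\in U]-\mathbf 1[e\in U]-\mathbf 1[s<r_v\le e].$$

For a multiset $\mathcal R$ of runs, let $p_t$ be the number of spans that contain $t$. Then $p_{t+1}-p_t$ is the number of runs starting at gap $t$ minus the number ending there. Hence

$$\sum_{t\in U}(p_{t+1}-p_t)-p_{r_v}=\sum_{R\in\mathcal R}w(R). \tag{5}$$

**Proposition 1. Validity.** *For any family $\mathcal S$, the alternating links of any consecutive sequence of its members are valid for $P^*_{SL}$.*

*Proof.* Take a binary point of $P^*_{SL}$, and split $\{t:\bar y_t=1\}$ into maximal intervals. The variables of the sequence that equal zero split accordingly into disjoint runs with these spans. By (5), the left side of (4) equals $\bar x_v+\sum_R w(R)$.

Each weight is at most one. A run of weight one starts in $U$ and ends in $G_v\setminus U$, so it meets $C$. Thus there are at most $\bar x(C)$ such runs. If $\bar x_v=1$, the run containing $v$ has weight $-1$. This proves (4). □

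**Remark 1.** Any two monomials form a consecutive sequence. For $m=2$, the choices $(0,\{1\},S_2\setminus S_1)$ and $(0,\{0,2\},S_1\setminus S_2)$ give the two 2-links. The other choices with minimal $C$ give (1), bounds, or $0\le0$.

## 3 Consecutive nonlinear monomials

We first show that arbitrarily long alternating sums are needed. Similar sums occur in the min-up/min-down polytopes of Lee, Leung and Margot [15]. Other facets involving many monomials appear in [9].

**Proposition 2.** *Let $m\ge2$, $n=2m-1$ and $\mathcal S=\{S_1,\dots,S_m\}$, where $S_t=\{t,\dots,t+m-1\}$. For every odd $k$ and all $1\le t_1<\dots<t_k\le m$, the inequality*

$$y_{S_{t_1}}-y_{S_{t_2}}+\dots+y_{S_{t_k}}\le x_m \tag{6}$$

*is an alternating link and defines a facet of $P^*_{SL}$.*

*Proof.* Call a gap $g$ odd or even according to the parity of $|\{j:t_j\le g\}|$. Gap $0$ is even and gap $m$ is odd. No variable is inner to $v=m$. Taking $C=\emptyset$ and letting $U$ consist of the odd gaps in $G_v$ gives (6).

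Suppose that the face lies in the hyperplane $\sum_i\beta_ix_i+\sum_t\alpha_ty_{S_t}=\gamma$. All points of $P^*_{SL}$ with $x_m=0$ lie in the face and have $y=0$. Therefore $\gamma=0$ and $\beta_i=0$ for $i\ne m$.

Put $\theta_g=\alpha_1+\dots+\alpha_g$. If $s<e$, gap $s$ is even and gap $e$ is odd, then the incidence vector of $S_{s+1}\cup\dots\cup S_e$ gives a point of the face. Hence $\theta_e-\theta_s=-\beta_m$. Taking first $s=0$ and then $e=m$ shows that $\theta_g=-\beta_m$ on odd gaps and $\theta_g=0$ on even gaps. So the hyperplane is unique. □

This gives $2^{m-1}$ facets. For $k\ge5$, at least two $y$-variables have a negative coefficient in (6). Flower, running intersection and spanning-tree inequalities, written in the same form, have only one.

**Theorem 1.** *If the members of $\mathcal S$ can be arranged in a consecutive sequence, then $P^*_{SL}$ is described by the bounds $0\le x,y\le 1$ and the alternating links of that sequence.*

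Part of the proof is a projection by network flows, a classical technique (compare [1]). It relies on the following theorem.

**Proposition 3** (Gale [14]). *Consider a digraph with capacities in $\mathbb Z_+\cup\{\infty\}$ and integer supplies $d$ that sum to zero. An integral flow with net outflows $d$ exists if and only if, for every vertex set $W$, the supply $d(W)$ is at most the capacity of the arcs leaving $W$.*

For a variable or dummy $v$, define a digraph $D_v$. Its vertices are the gaps in $G_v$ and two vertices $i^-,i^+$ for each variable $i$ inner to $v$. Each such $i$ has a *variable arc* $i^-\to i^+$. The remaining arcs have infinite capacity. They are $l_i\to i^-$, $i^+\to r_i$, and $i^+\to j^-$ whenever (3) holds.

The digraph $D_v$ is acyclic. The variables along a path between two gaps form a staircase between those gaps, and every staircase with both ends in $G_v$ arises in this way. Call a vertex set $W$ *closed* if only variable arcs leave it. For a closed set $W$, the pair

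$$U(W)=W\cap G_v,\qquad C(W)=\{i: i^-\in W,\ i^+\notin W\}$$

therefore satisfies the condition of Definition 2.

*Proof of Theorem 1.* By Proposition 1, it suffices to show that every rational solution $(x,y)$ of the system lies in $P^*_{SL}$. Choose a positive integer $N$ such that all $c_i=N\bar x_i$ and $p_t=N\bar y_t$ are integers. A *packing* is a multiset of runs such that

- (P1) each variable $i$ belongs to at most $c_i$ runs;
- (P2) each $t\in[m]$ belongs to exactly $p_t$ spans.

Condition (P2) is equivalent to requiring that, at each gap $t$, the number of starts minus the number of ends is $p_{t+1}-p_t$.

*Step 1. A packing exists.* In $D_0$, give the arc of variable $i$ capacity $c_i$, and give gap $t$ the supply $p_{t+1}-p_t$. The other vertices have supply zero. For a closed set $W$, Gale's condition is $N$ times the link $(0,U(W),C(W))$. For any other set it is trivial. So an integral flow exists, and its decomposition into paths is a packing.

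Among all packings, choose one with the most spans of length $m$, then with the most spans of length $m-1$, and so on.

*Step 2. For each variable $v$, at least $c_v$ spans of this packing contain $I_v$.* Call a run *long* if its span contains $I_v$. Suppose that there are only $k<c_v$ long runs. In this step, "inner" means inner to $v$.

Delete the inner variables from each long run and insert $v$. This changes no span. Only long runs can contain $v$, so (P1) still holds.

A run that is not long either has its span disjoint from $I_v$, or has a span $(s,e]$ of one of three types:

- *internal*, if $s,e\in G_v$;
- *entering*, if $s\le l_v$ and $e\in G_v$;
- *leaving*, if $s\in G_v$ and $e\ge r_v$.

Only runs of these three types now contain inner variables. Replace each of them by a staircase that it contains and that has the same span.

The internal runs give paths in $D_v$. Let $\varphi$ be the sum of the corresponding unit flows. The inner variables of a leaving run form an initial segment of it. They give a path in $D_v$ that begins at its starting gap and traverses their variable arcs. Call this path the *head* of the run. Likewise, the inner variables of an entering run form a final segment and give a path to its ending gap, called its *tail*. If the segment is empty, the head or tail is just the gap.

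Give the arc of an inner variable $i$ the capacity $c_i'$, defined as $c_i$ minus the number of entering and leaving runs that contain $i$. Then $\varphi$ is feasible. Let $W$ be the set of vertices that can be reached from a vertex of some head in the residual network of $\varphi$. If there is no leaving run, then $W=\emptyset$.

*Case 1: $W$ meets a tail.* There is then a residual path, possibly trivial, from a vertex $z_2$ on the head of a leaving run $R_2$ to a vertex $z_1$ on the tail of an entering run $R_1$. Let $(s_j,e_j]$ be the span of $R_j$.

Augment $\varphi$ by one unit along this path. Add one unit along the head from $s_2$ to $z_2$, and one unit along the tail from $z_1$ to $e_1$. The result is a nonnegative integral flow $\varphi'$. Its net outflows are those of $\varphi$, plus one at $s_2$ and minus one at $e_1$. On the arc of $i$ it carries at most $c_i'+\mathbf 1[i\in R_1]+\mathbf 1[i\in R_2]$.

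Remove $R_1$, $R_2$ and the internal runs from the packing. Insert the staircases of a path decomposition of $\varphi'$, together with

$$R^*=\{v\}\cup\{i\in R_1\cup R_2: i\text{ is not inner}\}.$$

The intervals of inner variables lie in $I_v$, so $R^*$ is a run with span $(s_1,e_2]$. The number of starts minus ends is unchanged at every gap, which gives (P2). Condition (P1) holds for inner variables by the bound on $\varphi'$, and for $v$ because $k+1\le c_v$. No other variable is used more often than before.

We have obtained a packing in which $R^*$ has a longer span than every removed run. This contradicts the choice of the packing.

*Case 2: $W$ meets no tail.* The set $W$ is closed. Moreover, $\varphi$ saturates the arcs leaving $W$ and vanishes on the arcs entering $W$. Put $U=U(W)$ and $C=C(W)$.

Heads lie inside $W$ and tails lie outside it. So no variable of $C$ belongs to an entering or leaving run, and $c_i'=c_i$ for $i\in C$. Computing the net flow out of $W$ gives

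$$\sum_{i\in C}c_i=\sum_{R\text{ internal}}w(R).$$

A leaving run starts in $U$, so it has weight $0$. An entering run ends outside $U$, so it also has weight $0$. Long runs have weight $-1$, and runs whose span misses $I_v$ have weight $0$. By (5), $N$ times the link $(v,U,C)$ reads

$$c_v+\sum_{i\in C}c_i-k\le\sum_{i\in C}c_i .$$

This contradicts $k<c_v$.

*Step 3. Construction of binary points.* The spans are intervals, and each position lies in $p_t\le N$ of them. Processing them by left endpoints, we can divide the runs into $N$ classes, some possibly empty, with pairwise disjoint spans in each class. Let $Z_j$ be the union of the runs in class $j$, and let $H_j=\bigcup_{i\in Z_j}I_i$. Each $t$ lies in exactly $p_t$ of the sets $H_j$.

A variable $v$ lies in at most $c_v$ of the sets $Z_j$. By Step 2, at least $c_v$ of the sets $H_j$ contain $I_v$. We can therefore add $v$ to further sets $Z_j$, without changing any $H_j$, until it lies in exactly $c_v$ of them. Do this for every $v$.

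For each $j$, take the binary point of $P^*_{SL}$ in which $x_i=0$ exactly for $i\in Z_j$. It has $\bar y_t=1$ exactly for $t\in H_j$. The average of these $N$ points is $(x,y)$. □

**Corollary 1.** *Bounds and alternating links describe $P^*_{SL}$ in each of the following cases:*

1. *among any three monomials, one contains another;*
2. *the monomials are intervals of $[n]$, and none contains another.*

*Proof.* In the first case, Dilworth's theorem partitions $\mathcal S$ into two nested families. List one in increasing order, followed by the other in decreasing order. In the second case, sort the intervals by left endpoints. Both sequences are consecutive. □

The first case alone includes the two-monomial families of [5], the nested families, and the pointed hypergraphs described in [9].

**Remark 2.** A consecutive order can be found in linear time when one exists [3]. For a point satisfying the bounds, its links can be separated by $n+1$ minimum cut computations. Indeed, given $(v,U,C)$, let $W$ be the set of vertices reachable from $U$ in $D_v$ without using the arcs of $C$. Then $W$ is closed, $U(W)=U$ and $C(W)\subseteq C$. So it suffices, for each $v$, to minimize $\bar x(C(W))-\sum_{t\in U(W)}(\bar y_{t+1}-\bar y_t)$ over closed sets $W$. This is a minimum cut problem.

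## 4 The case of three nonlinear monomials

Let $\mathcal S=\{S_1,S_2,S_3\}$ be arbitrary. In this section $\bar y_k=\bar y_{S_k}$ and $\{i,j,k\}=\{1,2,3\}$. The variables fall into seven classes, some possibly empty, with totals

$$A_k=\bar x\big(S_k\setminus(S_i\cup S_j)\big),\qquad B_k=\bar x\big((S_i\cap S_j)\setminus S_k\big),\qquad K=\bar x(S_1\cap S_2\cap S_3).$$

We name each class after its total, and put

$$\rho_k=\bar y_k-A_k,\qquad M=\rho_1+\rho_2+\rho_3-B_1-B_2-B_3-2K .$$

The last inequality of (1) and the 2-links become

$$\rho_k\le B_i+B_j+K,\qquad \rho_k\le\bar y_i+B_i. \tag{7}$$

Keeping the convention $\bar x_0=0$, we add the inequalities

$$\rho_k+\bar x_v\le\bar y_i+\bar y_j\qquad\big(v\in(S_i\cap S_j)\cup\{0\}\big), \tag{8}$$

$$M\le1. \tag{9}$$

Inequalities (8) are known: they are of flower type for $v=0$ and of spanning-tree type [11] otherwise. When the monomials form a cycle with no variable common to all three, (9) is an odd $\beta$-cycle inequality [6]. It extends a triangle inequality of Padberg [17]; see [10] for other extensions.

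Both (8) and (9) are valid. At a binary point, $\rho_k\le1$, with equality only if $S_k$ shares a zero variable with another monomial. This gives (8) when $\bar x_v=0$, and the right side of (8) is $2$ when $\bar x_v=1$. Similarly, $\sum_k\rho_k$ is at most $0$, $2$ or $3$ according as $\sum_kB_k+2K$ is $0$, $1$ or larger. This gives (9).

**Proposition 4.** *If the three classes $B_k$ are nonempty, then (9) defines a facet of $P^*_{SL}$.*

*Proof.* Suppose that $\sum_k\alpha_k\bar y_k+\sum_v\beta_v\bar x_v=\gamma$ on the face. We specify points of the face by their zero variables.

1. One variable $v$ of class $B_k$ gives $\beta_v=\gamma-\alpha_i-\alpha_j$.
2. One variable from each of $B_i$ and $B_j$ then gives $\alpha_k=\gamma$. Hence $\beta_v=-\gamma$ on the classes $B_k$.
3. One variable from each of $B_k$ and $A_k$ gives $\beta_v=-\gamma$ on $A_k$.
4. One variable $v$ of class $K$ gives $\beta_v=-2\gamma$.

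So the equation is a multiple of $M=1$. □

If the class $K$ is also nonempty, this facet has coefficients of both sizes $1$ and $2$. Thus unit coefficients, as in Theorem 1, do not suffice for three arbitrary monomials.

**Theorem 2.** *For three nonlinear monomials, $P^*_{SL}$ is described by the standard linearization, the 2-links, (8) and (9).*

*Proof.* Let $(x,y)$ satisfy the system. We represent a convex combination by subsets of $[0,1]$, as in Zuckerberg's method [18]. All sets below are finite unions of intervals, and $\lambda$ denotes length.

We will assign to each class a set whose length is at most the total of that class. Let $E_k$ be the union of the sets assigned to the classes inside $S_k$. It suffices to achieve

$$\lambda(E_k)=\bar y_k\ \text{ for all }k,\qquad \lambda\Big(\bigcap_{k:\,v\in S_k}E_k\Big)\ge\bar x_v\ \text{ for all }v. \tag{10}$$

To see this, divide the set of each class among its variables, in pieces $Z_v$ of length at most $\bar x_v$. Enlarge $Z_v$ to length $\bar x_v$ inside the intersection in (10). This changes no $E_k$. Now draw $\omega$ uniformly from $[0,1]$, and set variable $v$ to zero exactly when $\omega\in Z_v$. The resulting binary point has mean $(x,y)$.

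The second condition in (10) follows from the first and from (1) whenever the sets being intersected are nested.

*Case 1: $M\ge\rho_k$ for all $k$.* The numbers $\xi_k=M-\rho_k$ and $\tau_k=B_i+B_j+K-\rho_k$ are nonnegative, and they satisfy

$$K+\sum_k(\xi_k+\tau_k)=M\le1,\qquad \xi_k+\tau_i+\tau_j=B_k .$$

Take seven disjoint sets with lengths $K$, $\xi_k$ and $\tau_k$. Assign the first to class $K$, and assign the sets corresponding to $\xi_k,\tau_i,\tau_j$ to class $B_k$. So far $E_k$ has length $M-\xi_k=\rho_k$.

Since $\bar y_k\le1$, we can assign to class $A_k$ a set of length $A_k$ disjoint from the current $E_k$. Now $\lambda(E_k)=\bar y_k$. Every class has received its full total, so the second condition in (10) holds too.

*Case 2: $\mu=\max_k\rho_k>M$.* We may assume that $\mu=\rho_3$. If $\mu\le0$, assign $[0,\bar y_k]$ to class $A_k$ and nothing to the other classes. The sets $E_k$ are then nested, and (10) holds.

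Suppose that $\mu>0$. For $k=1,2$, put

$$g_k=\max(0,\mu-\bar y_k),\qquad h_k=\min(B_k,\mu-\rho_k).$$

The 2-links and the choice of $\mu$ give $g_k\le h_k$. Inequality (8) with $v=0$ gives $g_1+g_2\le\mu$. We can therefore choose $\xi_k\in[g_k,h_k]$ with $\xi_1+\xi_2=\min(\mu,h_1+h_2)$. Put $q_k=\mu-\xi_k$, so that $\rho_k\le q_k\le\bar y_k$.

Partition $[0,\mu]$ into sets $X_1,X_2,F$ of lengths $\xi_1$, $\xi_2$ and $\eta=\mu-\xi_1-\xi_2$. Assign $X_k$ to class $B_k$. The unused totals are $b_1=B_1-\xi_1$, $b_2=B_2-\xi_2$ and $b_3=B_3$. We claim that

$$\eta\le K+b_i+b_j\quad(i\ne j),\qquad 2\eta\le2K+b_1+b_2+b_3. \tag{11}$$

This is clear if $\eta=0$. Otherwise $\xi_k=h_k$, so $q_k=\max(\mu-B_k,\rho_k)$. The first three inequalities of (11) are equivalent to

$$\mu\le K+B_1+B_2,\qquad q_1\le K+B_2+B_3,\qquad q_2\le K+B_1+B_3,$$

and these follow from (7). The last one is equivalent to $q_1+q_2\le2K+B_1+B_2+B_3$. If $q_1=\mu-B_1$, it follows by adding $q_1\le K+B_2$ to the bound on $q_2$. The case $q_2=\mu-B_2$ is symmetric. If $q_1=\rho_1$ and $q_2=\rho_2$, it follows from $M<\rho_3$. This proves (11).

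Assign a part of $F$ of length $\min(\eta,K)$ to class $K$, and let $\eta'$ be the length of the rest. By (11), $\sum_k\min(b_k,\eta')\ge2\eta'$. View the rest as a circle, and lay three arcs of lengths $\min(b_k,\eta')$ end to end on it, as in McNaughton's wrap-around rule [16]. Assign the $k$th arc to class $B_k$ as well. Every point of the circle lies in two different arcs, so $F$ is contained in all three sets $E_k$.

At this stage $E_3=[0,\mu]$, and $E_k=[0,\mu]\setminus X_k$ has length $q_k$ for $k=1,2$. For each of the three monomials, use class $A_k$ to enlarge $E_k$ to length $\bar y_k$. This requires length at most $A_k$. Take $E_k=[0,\bar y_k]$ if $\bar y_k\ge\mu$, and keep $E_k\subseteq[0,\mu]$ otherwise.

The three sets are nested unless $\bar y_1,\bar y_2<\mu$. In that case $E_1\cup E_2=[0,\mu]\subseteq E_3$, so only the variables $v\in S_1\cap S_2$ remain to be checked. For them, (8) gives

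$$\lambda(E_1\cap E_2\cap E_3)=\lambda(E_1\cap E_2)=\bar y_1+\bar y_2-\mu\ge\bar x_v .$$

Thus (10) holds. □

## 5 Gluing families of monomials

A *block* is a family that has a consecutive order or has three members. For a block $\mathcal G$, let $\Sigma(\mathcal G)$ consist of the bounds and of the systems that Theorems 1 and 2 give for $\mathcal G$ and its subfamilies. All inequalities are written as $\alpha x+\beta y\le\gamma$. We denote by $V(\mathcal G)$ the union of the members of $\mathcal G$.

**Definition 3.** Every block is an *amalgam*. If $\mathcal G_1$ and $\mathcal G_2$ are amalgams and $T=V(\mathcal G_1)\cap V(\mathcal G_2)$, then $\mathcal G=\mathcal G_1\cup\mathcal G_2$ is an amalgam in each of these cases:

- (i) $|T|\le1$;
- (ii) $T\in\mathcal G_1\cap\mathcal G_2$, and there is $u\in T$ such that $S\cap T\in\{\emptyset,\{u\},T\}$ for all $S\in\mathcal G_2$.

The system $\Sigma(\mathcal G)$ consists of $\Sigma(\mathcal G_1)$ and $\Sigma(\mathcal G_2)$. In case (ii), it also contains every sum of two inequalities, one from each system, in which $y_T$ has opposite nonzero coefficients.

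No monomial other than $T$ can belong to both families. By induction, all $y$-coefficients in $\Sigma(\mathcal G)$ are therefore $0$ or $\pm1$.

**Theorem 3.** *Let $\mathcal G$ be an amalgam with $V(\mathcal G)=[n]$, and let $\mathcal S\subseteq\mathcal G$. Then $P^*_{SL}$ is described by the inequalities of $\Sigma(\mathcal G)$ that involve no $y_S$ with $S\notin\mathcal S$.*

The coupling in the proof is the decomposition argument of Del Pia and Khajavirad [7, 8, 9].

*Proof.* Validity is clear. We prove completeness by induction on the construction of $\mathcal G$. Blocks are covered by Theorems 1 and 2. So let $\mathcal G=\mathcal G_1\cup\mathcal G_2$, put $\mathcal S_j=\mathcal S\cap\mathcal G_j$, and let $(x,y)$ satisfy the stated inequalities. By induction, its restriction to $V(\mathcal G_j)$ and $\mathcal S_j$ is the vector of means of the coordinates and products of a random binary vector $X^j$.

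In case (i), couple $X^1$ and $X^2$ so that they agree on $T$. In case (ii) with $T\in\mathcal S$, the pair $(X^j_u,\prod_{i\in T}X^j_i)$ takes only the values $(0,0)$, $(1,0)$ and $(1,1)$. Its distribution is determined by $x_u$ and $y_T$, so we can couple $X^1$ and $X^2$ to make the two pairs agree.

In both situations, let $X$ equal $X^1$ on $V(\mathcal G_1)$ and $X^2$ elsewhere. Each monomial of $\mathcal G_j$ has the same value at $X$ as at $X^j$. Hence $(x,y)\in P^*_{SL}$.

It remains to treat case (ii) with $T\notin\mathcal S$. Let $J_j$ be the set of values $y_T$ that extend the $j$th restriction to a point of the polytope of $\mathcal S_j\cup\{T\}$. This is a compact interval, and it is nonempty because $X^j$ exists. By induction for $\mathcal S_j\cup\{T\}$, each endpoint of $J_j$ is imposed by an inequality of $\Sigma(\mathcal G_j)$ in which $y_T$ has coefficient $\pm1$ and all other monomials lie in $\mathcal S_j$.

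If $J_1$ and $J_2$ were disjoint, then $(x,y)$ would violate the sum of the inequalities for their two facing endpoints. So we can choose $y_T\in J_1\cap J_2$ and apply the coupling above to $\mathcal S\cup\{T\}$. □

We now compare this class with that of [8]. A family is *$\beta$-acyclic* if its incidence matrix has no submatrix that, up to permutations, is the incidence matrix of a graph cycle of length at least three. This property passes to subfamilies and to intersections with a fixed set. A $\beta$-acyclic family has a *running intersection order* beginning with any prescribed member [2, 12]. In such an order, the intersection of each later member with the union of its predecessors lies in one predecessor.

A family $\mathcal S$ is *kite-free* if, for each $L\in\mathcal S$, any two members of

$$\mathcal T_L=\{L\cap S: S\in\mathcal S,\ |L\cap S|\ge2\}$$

are nested or share at most one variable.

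**Proposition 5.** *Every kite-free $\beta$-acyclic family is contained in an amalgam on the same variables. Some amalgams are not kite-free, and some are not $\beta$-acyclic.*

*Proof.* Fix $L\in\mathcal S$. For $A\in\mathcal T_L$, let $\mathcal T_L[A]$ consist of the members of $\mathcal T_L$ contained in $A$. A *child* of $A$ is a maximal member properly contained in $A$. We prove two statements by induction on $|A|$.

- (a) $\mathcal T_L[A]$ lies in an amalgam with variable set $A$.
- (b) Let $D$ be a child of $A$, and let $\mathcal G\supseteq\mathcal T_L[D]$ be an amalgam with $V(\mathcal G)\cap A=D$. Then $\mathcal G\cup\mathcal T_L[A]$ lies in an amalgam with variable set $V(\mathcal G)\cup A$.

For (b), list the children of $A$ in a running intersection order $D=D_1,\dots,D_s$, and put $Q_j=D_1\cup\dots\cup D_j$. Distinct children share at most one variable, so $|D_j\cap Q_{j-1}|\le1$.

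For $j=2,\dots,s$, take the amalgam given by (a) for $D_j$. Attach to it the block $\{Q_{j-1},Q_j,D_j\}$ along $T=D_j$. Then attach the result to the current amalgam, initially $\mathcal G$, along $T=Q_{j-1}$. Both operations satisfy (ii), with the attached family as $\mathcal G_2$. Finally, if $Q_s\ne A$, attach the block $\{Q_s,A\}$ along $Q_s$. This proves (b).

Statement (a) is trivial if $A$ has no child. Otherwise it follows from (b) and from (a) for a child.

Now list the maximal members of $\mathcal S$ in a running intersection order $L_1,\dots,L_q$, and start with the amalgam given by (a) for $L_1$. Suppose that an amalgam $\mathcal G$ on $L_1\cup\dots\cup L_{k-1}$ contains $\mathcal T_{L_h}$ for all $h<k$. The set $D=L_k\cap V(\mathcal G)$ equals $L_k\cap L_h$ for some $h<k$. If $|D|\le1$, apply (a) to $L_k$ and use rule (i).

Otherwise $D$ belongs to both $\mathcal T_{L_h}$ and $\mathcal T_{L_k}$. A member $L_k\cap S$ of $\mathcal T_{L_k}[D]$ equals $D\cap(L_h\cap S)$. This is the intersection of two members of $\mathcal T_{L_h}$ that share at least two variables, so it is one of them. Thus $\mathcal T_{L_k}[D]\subseteq\mathcal G$. Apply (b) along a maximal nested sequence from $D$ to $L_k$ in $\mathcal T_{L_k}$.

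The final amalgam contains every $\mathcal T_{L_k}$, and hence contains $\mathcal S$.

For the last assertion, the block $\{1,2,3,4\},\{2,3,4,5\},\{3,4,5,6\}$ is not kite-free, and the block $\{1,2\},\{2,3\},\{1,3\}$ is not $\beta$-acyclic. □

**Remark 3.** The proof of Theorem 3 uses only one property of blocks: each subfamily of a block has a description whose $y$-coefficients are $0$ or $\pm1$. Cycle hypergraphs have this property. They are described by the standard linearization with flower and odd $\beta$-cycle inequalities [6], and their proper subfamilies have consecutive orders. They may therefore be admitted as further blocks.

## 6 Conclusions

The two-monomial theorem of [5] is the case $m=2$ of a theorem on consecutive sequences of any length. For these sequences, bounds and alternating links describe the convex hull, with unit coefficients and separation by minimum cuts. For three arbitrary monomials, inequalities (8) and (9) complete the standard linearization and the 2-links. Gluing extends both descriptions to a class that strictly contains the kite-free $\beta$-acyclic families.

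Several questions remain. We have not characterized the facet-defining alternating links, and we do not know how to recognize the subfamilies of amalgams efficiently. Our results do not give an original-space description for all $\beta$-acyclic families, or for four arbitrary monomials. Finally, alternating links are valid for consecutive subfamilies of any polynomial, and their value as cutting planes has yet to be tested.
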